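# A Hoffman–Kruskal Theorem for Lagrange Duality in Integer Vector Optimization

Claude

*Autonomous unpublished manuscript*

We study the set-valued Lagrange dual of integer linear programs in equality form with $p\ge2$ rational objectives, ordered by a pointed, solid, rational polyhedral cone. Fix a constraint matrix whose columns generate $\mathbb Z^m$. We prove that every objective matrix admits finitely many multipliers certifying the extreme efficient points for all right-hand sides if and only if no set of columns loses rank $p$ or more modulo a prime. For every other constraint matrix we determine whether a duality gap can occur at such a point and, if it cannot, the exact worst-case growth of the multipliers. For bounded problems with at least two independent constraints, the primal and dual efficient sets coincide.

**Keywords:** Set-valued optimization, duality, multicriteria integer programming, unimodularity

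**Mathematics Subject Classification:** 90C29, 90C46, 90C10

## 1. Introduction

A linear program has no duality gap, and one finite list of dual solutions serves all of its right-hand sides. For integer programs with all equations dualized, the Lagrange dual gives only the bound of the linear relaxation [9]. The two properties then survive for all cost vectors exactly when the constraint matrix is unimodular. This is the dual form of the theorem of Hoffman and Kruskal [13], in the version of Veinott and Dantzig [20]. Other matrices require nonlinear price functions; see Blair/Jeroslow [1].

In linear vector optimization, Isermann's dual [15] assigns the value $U^Tb$ to a matrix $U$ and can fail for $b=0$. Hamel, Heyde, Löhne, Tammer and Winkler [12] obtained a complete theory from the set-valued cost function $U^Tb+D(U)$, where $D(U)$ is an efficient set independent of $b$. Boţ/Grad/Wanka [3] later showed that a vector-valued dual achieves the same in this continuous setting.

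For integer variables, Klamroth/Tind/Zust [16] apply scalar integer programming duality. Dunbar/Sinha/Schaefer [8] use a set-valued Lagrange dual, with inequality constraints and nonnegative multipliers, and prove strong duality at supported solutions under additional conditions. Brun et al. [5] sharpen these results and show that such a relaxation is never tight at an unsupported solution if all constraints are dualized. An algorithm is given in [6].

In this paper we retain the equality form and the sign-free multipliers of [12], and we classify the constraint matrices for which the linear theory survives integrality. Let $d$ be the largest loss of rank of a set of columns modulo a prime. For rational data and a solid polyhedral ordering cone, finitely many multipliers always suffice at the extreme efficient points if and only if $d$ is smaller than the number $p$ of objectives. For $p=1$ this condition is unimodularity. For $2\le p\le d$, either a gap can occur or the multipliers grow like $|b|^{d/(p-1)-1}$ in the worst case, and a second invariant separates these alternatives. For bounded problems we also treat all efficient points and, given two independent constraints, prove converse duality. The results are structural: evaluating the dual cost function is itself an integer problem.

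Two ideas come from scalar integer programming. The first is the covering of all optimal solutions by finitely many group relaxations; see Gomory [10], Wolsey [21], Hoşten/Thomas [14] and, for related methods with several objectives, Blanco/Puerto [2]. The second is the aggregation of equations, as in Bradley [4] and Poirion/Vu/Liberti [17]. A multiplier can carry $p-1$ aggregated equations in directions incomparable with zero. For a single bounded problem this quickly yields a multiplier. Our concern is uniformity in $b$, the matching obstructions, and the converse.

## 2. Basic notation and results

### 2.1. Basic notation

We write $|\cdot|$ for the maximum norm and the induced matrix norm. For $N\subset\{1,\dots,n\}$, the symbols $\mathbb Z^N$ and $\mathbb Z^N_+$ denote the vectors of $\mathbb Z^n$ and $\mathbb Z^n_+$ that vanish outside $N$. For a closed convex pointed cone $K\subset\mathbb R^p$ and $M\subset\mathbb R^p$, put
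$$\operatorname{Eff}[M;K]=\{y\in M:\ (y-K\setminus\{0\})\cap M=\emptyset\},$$
$$K^\#=\{\gamma\in\mathbb R^p:\ \gamma^Tk>0\text{ for all }k\in K\setminus\{0\}\}.$$
The set $K^\#$ is open and nonempty. For $\gamma\in K^\#$, each set $\{y\in-K:\gamma^Ty\ge-\alpha\}$ is bounded.

Besides standard polyhedral theory [18], we use the following facts.

- *Separation* ([12], Lemma 2.2(i)). If $M$ is a polyhedral cone with $M\cap-K=\{0\}$, then some $\gamma\in K^\#$ is nonnegative on $M$.
- *Tucker's theorem* [19]. For a rational subspace $S\subset\mathbb R^l$ there are nonnegative integer vectors $r\in S$ and $c\in S^\perp$ such that all entries of $r+c$ are positive.
- *Dickson's lemma.* A subset of $\mathbb Z^n_+$ has finitely many componentwise minimal elements.
- *Smith normal form.* In suitable integer coordinates, a subgroup $\Lambda\subset\mathbb Z^l$ equals $\delta_1\mathbb Z\times\dots\times\delta_r\mathbb Z\times\{0\}$ with positive integers $\delta_1\mid\dots\mid\delta_r$. The number of $\delta_i>1$ is the least number of generators of the torsion subgroup of $\mathbb Z^l/\Lambda$.

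### 2.2. Integer linear vector optimization

**Standing assumptions:**

- $m,n\ge1$ and $p\ge2$ are integers, and $s:=p-1$;
- $A\in\mathbb Z^{m\times n}$ satisfies $A\mathbb Z^n=\mathbb Z^m$, and $b\in\mathbb Z^m$, $C\in\mathbb Q^{p\times n}$;
- $K\subset\mathbb R^p$ is a pointed rational polyhedral cone with nonempty interior, for instance $\mathbb R^p_+$.

Any nonzero rational matrix can be brought into this form by expressing its columns in a basis of the lattice they generate. We denote the columns of $A$ by $A_j$.

With $\mathcal X_b=\{x\in\mathbb Z^n_+:Ax=b\}$, the primal problem is to find
$$\operatorname{Eff}[C(\mathcal X_b);K].\tag{P$_b$}$$
A point $x\in\mathcal X_b$ is a *solution* if $Cx$ is efficient. The extreme points of $\operatorname{conv}C(\mathcal X_b)+K$ belong to $C(\mathcal X_b)$ and are efficient. They are called *extreme efficient points*, and their preimages in $\mathcal X_b$ are *extreme solutions*.

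A set $N$ is *positively dependent* if it is the support of some $r\in\mathbb Z^n_+$ with $Ar=0$. The matrix $A$ is of *bounded type* if only the empty set is positively dependent. This means that all $\mathcal X_b$ are finite or, by Tucker's theorem, that $A^Th$ has positive entries for some $h$.

Put $\Lambda_N=A\mathbb Z^N$ and $\bar\Lambda_N=\mathbb Z^m\cap\operatorname{span}\Lambda_N$. Since $\Lambda_N$ is free, we can fix a homomorphism $\sigma_N:\Lambda_N\to\mathbb Z^N$ with $A\sigma_N(z)=z$. Let $d_N$ be the least number of generators of the finite group $\bar\Lambda_N/\Lambda_N$. The Smith normal form of the column submatrix $A_N$ gives
$$d_N=\max_{q\text{ prime}}\bigl(\operatorname{rank}_{\mathbb Q}A_N-\operatorname{rank}_{\mathbb F_q}A_N\bigr).$$
The theory depends on the three numbers
$$d=\max_N d_N,\qquad d_+=\max\{d_N:N\text{ positively dependent}\},\qquad \theta=\max\Bigl\{1,\frac d{p-1}\Bigr\}.$$

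Passing to a maximal linearly independent subset of $N$ does not decrease the loss of rank, nor does extending that subset to a basis. Hence $d$ is attained at a basis. In particular, $d=0$ means that $A$ is unimodular. If $A$ is of bounded type, then $d_+=0$.

### 2.3. Three lattice lemmas

The first lemma aggregates constraints.

**Lemma 2.1.** *Let $N\subset\{1,\dots,n\}$ and let $l\ge d_N$ be an integer. There are integer matrices $W_1$, with $l$ rows, and $W_2$, vanishing on $\Lambda_N$, such that*
$$z\in\mathbb Z^m,\quad W_1z=0,\quad W_2z=0\quad\Longrightarrow\quad z\in\Lambda_N.\tag{1}$$
*Let $N_0$ be the largest positively dependent subset of $N$. If $l>d_{N_0}$, we may require in addition that all rows of $W_1$ after the first $d_{N_0}$ vanish on $\Lambda_{N_0}$, and that its last row $h^T$ satisfies $h^TA_j>0$ for $j\in N\setminus N_0$.*

**Proof.** By the Smith normal form, $\Lambda_{N_0}$ contains a direct summand $E$ of $\mathbb Z^m$ of rank $\operatorname{rank}\Lambda_{N_0}-d_{N_0}$. Bring $\Lambda_N/E\subset\mathbb Z^m/E$ into Smith normal form. Exactly $d_N$ invariant factors exceed one. Take the corresponding coordinate functionals, together with zero rows, as the rows of $W_1$. Take the coordinate functionals vanishing on $\Lambda_N$ as the rows of $W_2$.

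Let $\delta$ be the product of the invariant factors. Then (1) holds even if $W_1z=0$ is weakened to $W_1z\equiv0\pmod\delta$. This stronger property is preserved by unimodular row operations on $W_1$ and by changes of its entries by multiples of $\delta$.

Since $W_1$ vanishes on $E$, the group $W_1\Lambda_{N_0}$ has rank at most $d_{N_0}$. Unimodular row operations therefore make all rows after the first $d_{N_0}$ vanish on $\Lambda_{N_0}$. Tucker's theorem for $\ker A_N$ gives an integer vector $h_0$ with $h_0^TA_j=0$ on $N_0$ and $h_0^TA_j>0$ on $N\setminus N_0$. Add a large integer multiple of $\delta h_0^T$ to the last row. □

The second lemma compresses further equations into $s$ of them.

**Lemma 2.2.** *For every finite set $Z\subset\mathbb Z^l$ there is a linear map $V:\mathbb R^s\times\mathbb R^l\to\mathbb R^s$ with $|V|\le2(l+1)(1+\#Z)^{1/s}$ and $|V\zeta|\ge1$ for all nonzero $\zeta\in\mathbb Z^s\times Z$.*

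**Proof.** Put $M=2(1+\#Z)^{1/s}$, and choose $H\in[0,1]^{s\times l}$ uniformly at random. For $\zeta''\in Z\setminus\{0\}$, the vector $H\zeta''$ is uniformly distributed modulo $\mathbb Z^s$. Its distance from $\mathbb Z^s$ is less than $1/M$ with probability $(2/M)^s=1/(1+\#Z)$. Some $H$ avoids all these events, and $V(\zeta',\zeta'')=M(\zeta'+H\zeta'')$ has the required properties. □

The third lemma limits such a compression. It is the source of all our lower bounds.

**Lemma 2.3.** *Let $\Lambda\subset\mathbb Z^l$ have finite index, and let $\nu\ge1$ be the least number of generators of $\mathbb Z^l/\Lambda$. There is $\kappa>0$ with the following property. If $t\ge1$, $V:\mathbb R^l\to\mathbb R^s$ is linear, and all integer points of*
$$B=\{z\in\mathbb R^l:\ |z|\le t,\ |Vz|\le1\}$$
*belong to $\Lambda$, then $|V|\ge\kappa\,t^{\max\{0,\nu/s-1\}}$.*

**Proof.** Some unit vector lies outside $\Lambda$, so $|V|>1$. This settles the case $\nu\le s$.

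Let $l\ge\nu>s$. Take a Euclidean ball of radius $t/2$ in an $(l-s)$-dimensional subspace of $\ker V$, and one of radius $1/(2|V|)$ in its orthogonal complement, both centred at zero. Their sum lies in $B$. Hence
$$\operatorname{vol}B\ge\kappa_1t^{l-s}|V|^{-s},$$
where $\kappa_1>0$ depends only on $l$ and $s$.

Let $\lambda_i$ be the least $\lambda$ such that $\lambda B$ contains $i$ linearly independent integer points. Clearly $\lambda_i\ge1/t$. Suppose that $\lambda_j\le1/l$ for $j=l-\nu+1$, and choose independent integer points $z^1,\dots,z^j\in l^{-1}B$. The group $E$ of all integer points in their span is generated by the integer points of $\sum_i[0,1]z^i\subset B$. Thus $E\subset\Lambda$. Then $\mathbb Z^l/\Lambda$ is a quotient of $\mathbb Z^l/E\cong\mathbb Z^{\nu-1}$, a contradiction.

Consequently $\lambda_1\cdots\lambda_l\ge t^{\nu-l}l^{-\nu}$. Minkowski's second theorem ([7], Chapter VIII) states that $\lambda_1\cdots\lambda_l\operatorname{vol}B\le2^l$. It follows that $|V|^s\ge\kappa_12^{-l}l^{-\nu}t^{\nu-s}$. □

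## 3. Lagrange duality in integer linear vector optimization

### 3.1. Definitions and basic results

We use the construction of [12] with $\mathbb Z^n_+$ in place of $\mathbb R^n_+$. For $U\in\mathbb R^{m\times p}$ let
$$L_b(x,U)=Cx+U^T(b-Ax),\qquad D(U)=\operatorname{Eff}[(C-U^TA)\mathbb Z^n_+;K],$$
$$G_b(U)=\operatorname{Eff}[L_b(\mathbb Z^n_+,U);K]=U^Tb+D(U).$$
With $\mathcal U=\{U:D(U)\ne\emptyset\}$ and $G_b(\mathcal U)=\bigcup_{U\in\mathcal U}G_b(U)$, the dual problem is to find
$$\operatorname{Eff}[G_b(\mathcal U);-K].\tag{D$_b$}$$

**Definition 3.1.** A matrix $U$ is a *multiplier* of $y\in C(\mathcal X_b)$ if $y\in G_b(U)$.

For $x\in\mathcal X_b$ we have $L_b(x+w,U)=Cx+(C-U^TA)w$. Hence $U$ is a multiplier of $Cx$ if and only if
$$(C-U^TA)w\notin-K\setminus\{0\}\quad\text{for all }w\in\mathbb Z^n\text{ with }w\ge-x.\tag{2}$$

### 3.2. Weak duality

As in [12] and [8], weak duality needs no convexity.

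**Proposition 3.2.** *We have $G_b(\mathcal U)\cap(C(\mathcal X_b)+K\setminus\{0\})=\emptyset$. Every point of $C(\mathcal X_b)\cap G_b(\mathcal U)$ is efficient for both* (P$_b$) *and* (D$_b$).

**Proof.** The set $L_b(\mathbb Z^n_+,U)$ contains $C(\mathcal X_b)$, so none of its efficient points is dominated by a point of $C(\mathcal X_b)$. The second assertion follows from the first. □

### 3.3. Strong duality

The main theorem divides all constraint matrices into three classes.

**Theorem 3.3.** *Under the standing assumptions the following statements hold.*

(i) *Let $d<p$. For every $C$ there is a finite set of matrices which contains a multiplier of every extreme efficient point of every problem* (P$_b$).

(ii) *Let $d_+<p\le d$. For every $C$ there is $\kappa$ such that every extreme efficient point of every* (P$_b$) *has a multiplier with*
$$|U|\le\kappa(1+|b|)^{\theta-1}.$$
*For suitable $C$ and $\kappa'>0$, there are arbitrarily large $b$ with an extreme efficient point all of whose multipliers satisfy $|U|\ge\kappa'|b|^{\theta-1}$.*

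(iii) *Let $p\le d_+$. For suitable $C$ and $b$, some extreme efficient point of* (P$_b$) *lies outside the closure of $G_b(\mathcal U)$.*

The next theorem covers the remaining efficient points, including the unsupported ones. Its last part, with $d=1$, shows that "extreme" cannot be omitted from Theorem 3.3(i).

**Theorem 3.4.** *Under the standing assumptions the following statements hold.*

(i) *If $d_+<p$ and* (P$_b$) *has an extreme efficient point, then each of its efficient points has a multiplier.*

(ii) *Let $A$ be of bounded type. For every $C$ there is $\kappa$ such that every efficient point of every* (P$_b$) *has a multiplier with $|U|\le\kappa(1+|b|)^\theta$.*

(iii) *Let $d\ge1$. Append $p-1$ copies of a suitable column to $A$, which affects neither $d$ nor the property of bounded type. Then, for suitable $C$ and $\kappa'>0$, there are arbitrarily large $b$ with an efficient point all of whose multipliers satisfy $|U|\ge\kappa'|b|^\theta$.*

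The proofs take four lemmas. A *cell* is a set $a+\mathbb Z^\tau_+$, where $a\in\mathbb Z^n_+$ and $\tau\subset\{1,\dots,n\}$, each of whose points $x$ solves (P$_{Ax}$). Cells are the vector counterpart of the admissible pairs in [14]. Put
$$R_\tau=\{w\in\mathbb R^n:\ Aw=0,\ w_j\ge0\text{ for }j\notin\tau\}.$$
We call the cell *pointed* if $C(R_\tau)$ contains no line.

**Lemma 3.5.** *The solutions of all problems* (P$_b$) *together form a finite union of cells. So do the extreme solutions. A cell consisting of extreme solutions is pointed.*

**Proof.** For $x,u\in\mathbb Z^n_+$ we have $C(\mathcal X_{Ax})+Cu\subset C(\mathcal X_{A(x+u)})$. The complement in $\mathbb Z^n_+$ of either set under consideration is therefore closed under addition of $\mathbb Z^n_+$. By Dickson's lemma, some integer $\beta\ge0$ bounds the entries of its minimal elements. Membership of $x$ depends only on the vector $a$ with $a_j=\min\{x_j,\beta\}$. The points with a given $a$ form the set $a+\mathbb Z^\tau_+$ with $\tau=\{j:a_j=\beta\}$. This proves the first two assertions.

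If $C(R_\tau)$ contains a line, rationality gives integer vectors $w,w'\in R_\tau$ with $Cw=-Cw'\ne0$. Choose $x$ in the cell with large entries on $\tau$. Then $x+w$ and $x+w'$ belong to $\mathcal X_{Ax}$, so $Cx$ is not extreme. □

**Lemma 3.6.** *For every cell $a+\mathbb Z^\tau_+$ there are $\gamma\in K^\#$, $U_0\in\mathbb R^{m\times p}$ and $N\supset\tau$ such that $C_0=C-U_0^TA$ and $c=C_0^T\gamma$ have the following properties.*

(a) *$c_j=0$ for $j\in N$, and $c_j>0$ for $j\notin N$.*

(b) *If $w\in\mathbb Z^n$, $Aw\in\Lambda_N$ and $w_j\ge-a_j$ for $j\notin N$, then $C_0w\notin-K\setminus\{0\}$.*

(c) *If the cell is pointed, then $C_0$ vanishes on $\mathbb Z^N$.*

(d) *If $\tau=\emptyset$, then $N$ is positively dependent.*

**Proof.** The cell contains solutions with arbitrarily large entries on $\tau$. Hence
$$w\in\mathbb Z^n,\quad Aw=0,\quad w_j\ge-a_j\ (j\notin\tau)\quad\Longrightarrow\quad Cw\notin-K\setminus\{0\}.\tag{3}$$
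The cone $\{w\in R_\tau:Cw\in-K\}$ is generated by integer vectors, so (3) gives $C(R_\tau)\cap-K=\{0\}$. Separation and Farkas' lemma yield $\gamma_1\in K^\#$ and $v_1$ such that $c^1=C^T\gamma_1-A^Tv_1$ is nonnegative and vanishes on $\tau$.

Apply Tucker's theorem to the projection of $\ker A\cap\ker C$ onto the coordinates outside $\tau$. We obtain an integer vector $r\in R_\tau\cap\ker C$ and a nonnegative vector $c^2=C^T\gamma_2-A^Tv_2$, vanishing on $\tau$, such that $r_j+c_j^2>0$ for $j\notin\tau$. Put
$$(\gamma,v,c)=(\gamma_1,v_1,c^1)+\varepsilon(\gamma_2,v_2,c^2),$$
with $\varepsilon>0$ so small that $\gamma\in K^\#$. Let $N=\{j:c_j=0\}$. Then $r$ is positive on $N\setminus\tau$. Since $c^Tr=0$, it vanishes outside $N$. This gives (d).

Choose $k\in K$ with $\gamma^Tk=1$. Define $U_0^Tz=C\sigma_N(z)$ on $\Lambda_N$ and $U_0^Tz=(v^Tz)k$ on a complement of $\operatorname{span}\Lambda_N$, and extend linearly. Since $c$ vanishes on $N$, we have $U_0\gamma=v$. Thus $C_0^T\gamma=c$, and (a) holds.

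For $w$ as in (b), consider
$$w'=w-\sigma_N(Aw)+\lambda r$$
with a large integer $\lambda$. Then $Aw'=0$ and $Cw'=C_0w$. The vector $w'$ agrees with $w$ outside $N$ and is nonnegative on $N\setminus\tau$. So (3) implies (b).

If $w\in\mathbb Z^N$, then $w'\in R_\tau$ and hence $C_0w\in C(R_\tau)$. The same holds for $-w$, which proves (c). □

We now construct the multipliers.

**Lemma 3.7.** *Fix a cell, and let $N$ be as in Lemma 3.6. For $x$ in the cell put $b=Ax$ and $t=1+|b|$.*

(i) *If the cell is pointed and $d_N\le s$, then one matrix is a multiplier of $Cx$ for all $x$ in the cell.*

(ii) *If the cell is pointed and $d_+\le s<d_N$, then $Cx$ has a multiplier of norm $O(t^{\theta-1})$.*

(iii) *If $A$ is of bounded type, then $Cx$ has a multiplier of norm $O(t^\theta)$.*

*All implied constants, here and in the proof, depend only on $A,C,K$ and the cell.*

**Proof.** Take $\gamma,U_0,C_0,c$ from Lemma 3.6. Choose $k\in K$ with $\gamma^Tk=1$, and $J\in\mathbb R^{p\times s}$ with $\gamma^TJ=0$ and $|J\zeta|\ge|\zeta|$ for all $\zeta$. Apply Lemma 2.1 with $l=\max\{s,d_N\}$, and let $W$ consist of the rows of $W_1$ followed by those of $W_2$.

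In case (i) put $g=0$. In the other two cases we have $d_{N_0}\le s$ and $d_{N_0}<l$, so the second part of Lemma 2.1 applies. There we put $g=\varepsilon h$, with $\varepsilon>0$ so small that $|g^TA_j|<c_j$ for $j\notin N$. We seek a multiplier of the form
$$U^T=U_0^T-t^{-1}kg^T-\lambda JVW.\tag{4}$$

The vector
$$\tilde c=(C-U^TA)^T\gamma=c+t^{-1}A^Tg$$
does not depend on $\lambda$ or $V$. It is nonnegative, and its entries outside $N$ are bounded below by a positive constant. In cases (ii) and (iii), its entries on $N\setminus N_0$ are bounded below by a positive multiple of $1/t$. Moreover,
$$\tilde c^Tx=c^Ta+t^{-1}g^Tb=O(1).$$

Call $w\in\mathbb Z^n$ *critical* if $w\ge-x$ and $\tilde c^Tw\le0$. Then $0\le\tilde c^T(x+w)\le\tilde c^Tx$. Estimating the entries of both $x$ and $x+w$, we obtain
$$\tilde c^Tw=O(1),\qquad w_j=O(1)\quad(j\notin N),\tag{5}$$
and, in cases (ii) and (iii),
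$$w_j=O(t)\quad(j\notin N_0).\tag{6}$$
By (5), $W_2Aw=O(1)$. By (6), the last $l-s$ entries of $W_1Aw$, if there are any, are $O(t)$. Hence there is a set $Z$ of $O(t^{l-s})$ integer vectors such that $WAw\in\mathbb Z^s\times Z$ for every critical $w$. Let $V$ be the map given by Lemma 2.2. Then
$$|V|=O(t^{l/s-1})=O(t^{\theta-1}).$$

Suppose that $w$ violates (2). Then $w$ is critical, and
$$(C-U^TA)w=C_0w+t^{-1}(g^TAw)k+\lambda JVWAw.\tag{7}$$
The left side lies in $-K$, and its scalar product with $\gamma$ is $O(1)$. It is therefore $O(1)$ itself. The middle term on the right is zero in case (i). In the other cases it is $O(1)$ by (6), because $g^TA_j=0$ on $N_0$. The term $C_0w$ is $O(1)$ in cases (i) and (ii), by (5) and Lemma 3.6(c). In case (iii) it is $O(t)$, since $N_0=\emptyset$.

None of these bounds depends on $\lambda$. Choose $\lambda$ to be a sufficiently large constant in cases (i) and (ii), and a sufficiently large constant multiple of $t$ in case (iii). Then (7) forces $|VWAw|<1$, so $WAw=0$. It follows that $Aw\in\Lambda_N$ and $g^TAw=0$. Now (7) says that $C_0w\in-K\setminus\{0\}$. Since $x_j=a_j$ outside $N$, this contradicts Lemma 3.6(b).

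Thus (4) is a multiplier of the stated size. In case (i), $g=0$, and $Z$, $V$ and $\lambda$ can be chosen independently of $x$. □

The last lemma supplies the objectives for the lower bounds.

**Lemma 3.8.** *Let $d_N\ge1$. There are $a,c\in\mathbb Z^n_+$, both vanishing on $N$, and $\rho>0$ with the following properties.*

(a) *Every $x\in a+\mathbb Z^N_+$ minimizes the cost $c$ over $\mathcal X_{Ax}$.*

(b) *For every $z\in\bar\Lambda_N\setminus\Lambda_N$ there is $w\in\mathbb Z^n$ with*
$$Aw=z,\qquad c^Tw\le-2,\qquad |w|\le\rho|z|,\qquad w_j\ge-a_j\quad(j\notin N).$$

**Proof.** Let $Au^1,\dots,Au^\nu$, with $u^i\in\mathbb Z^n$, represent the classes of $\bar\Lambda_N/\Lambda_N$. Choose $u\in\mathbb Z^n$ with $u+u^i\ge0$ for all $i$. The sets
$$F_i=\{x\in\mathbb Z^n_+:\ x_j=0\ (j\in N),\ Ax\in A(u+u^i)+\Lambda_N\}$$
are nonempty and pairwise disjoint. Let the integer $\beta\ge2$ exceed all entries of their minimal elements. Put $c_j=2\beta^j$ for $j\notin N$ and $c_j=0$ for $j\in N$.

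Choose a minimizer $a^i$ of the cost $c$ on each $F_i$. It is a minimal element of $F_i$, so the numbers $c^Ta^i$ are even and pairwise distinct. Let $a$ be the $a^i$ of greatest cost.

If $x\in a+\mathbb Z^N_+$ and $x'\in\mathcal X_{Ax}$, then setting the entries of $x'$ on $N$ to zero gives a point of the set $F_i$ containing $a$. This proves (a).

The vectors $A(a^i-a)$ represent all classes of $\bar\Lambda_N/\Lambda_N$. For $z$ as in (b), choose $i$ with $z-A(a^i-a)\in\Lambda_N$. Then $a^i\ne a$, and
$$w=a^i-a+\sigma_N\bigl(z-A(a^i-a)\bigr)$$
satisfies (b). The norm estimate holds because $|z|\ge1$. □

**Proof of Theorems 3.3 and 3.4.** *Existence and upper bounds.* Theorem 3.3(i), the upper bound in Theorem 3.3(ii), and Theorem 3.4(ii) follow by applying Lemma 3.7 to the finitely many cells of Lemma 3.5.

In Theorem 3.4(i), an extreme solution forms a pointed cell with $\tau=\emptyset$. Thus $C(R_\emptyset)$ contains no line, and every solution forms a pointed cell with $\tau=\emptyset$. Lemma 3.6(d) gives $d_N\le d_+\le s$, so Lemma 3.7(i) applies.

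*Lower bounds at extreme points.* Let $d_N\ge1$, and take $a,c,\rho$ from Lemma 3.8. Choose rational $k\in\operatorname{int}K$ and $\gamma\in K^\#$ with $\gamma^Tk=1$. Choose $J\in\mathbb Q^{p\times s}$ of rank $s$ with $\gamma^TJ=0$, so small that
$$k+J\zeta\in\operatorname{int}K\quad\text{whenever }|\zeta|\le1.$$
Every $U$ has a unique representation $U^T=kv^T+JV$, and $|V|=O(|U|)$.

Put $C=kc^T$. Let $x\in a+\mathbb Z^N_+$ satisfy $x_j\ge t$ on $N$, and put $b=Ax$ and $y=Cx$. Lemma 3.8(a) gives $C(\mathcal X_b)\subset y+K$, so $y$ is an extreme efficient point. Suppose that
$$G_b(U)\cap(y-k+K)\ne\emptyset.\tag{8}$$
This holds in particular if $U$ is a multiplier of $y$. A point of $y-k-\operatorname{int}K$ dominates all of $y-k+K$. Hence (8) implies
$$(C-U^TA)w\notin-k-\operatorname{int}K\quad\text{for all integer }w\ge-x.\tag{9}$$

We claim that every $z\in\bar\Lambda_N$ with $|z|\le t/\rho$ and $|Vz|\le1$ belongs to $\Lambda_N$. Otherwise, replacing $z$ by $-z$ if necessary, we may assume $v^Tz\ge0$. The vector $w$ of Lemma 3.8(b) then satisfies $w\ge-x$ and
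$$(C-U^TA)w=(c^Tw-v^Tz)k-JVz\in-k-\operatorname{int}K,$$
contrary to (9).

Identifying $\bar\Lambda_N$ with some $\mathbb Z^l$ changes norms only by constant factors. Lemma 2.3 therefore shows that, for large $t$, condition (8) implies
$$|U|\ge\kappa\,t^{\max\{0,d_N/s-1\}},\tag{10}$$
where $\kappa>0$ is independent of $t$ and $U$.

For Theorem 3.3(ii), take a basis $N$ with $d_N=d$, and let $x=a+t\mathbf 1_N$, where $\mathbf 1_N$ is the indicator vector of $N$. Then $|b|$ has exact order $t$, and (10) is the required bound.

For Theorem 3.3(iii), take $r\in\mathbb Z^n_+$ with $Ar=0$ whose support $N$ satisfies $d_N\ge p$. Let $x=a+tr$. Now $b$ and $y$ do not depend on $t$, while the right side of (10) tends to infinity. So no $U$ satisfies (8), and the neighbourhood $y-k+K$ of $y$ contains no dual value.

*The lower bound in Theorem 3.4(iii).* Take again a basis $N$ with $d_N=d$, and fix $i\in N$. Append $s$ copies of $A_i$ to obtain $A'$, and put
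$$C'=(kc^T,\ J),\qquad x'=(a+t\mathbf 1_N,\ t,\dots,t),\qquad b=A'x'.$$
Merging the copies with the $i$-th variable and using Lemma 3.8(a), we see that $x'$ minimizes $\gamma^TC'$ on its feasible set. Thus $C'x'$ is efficient. Again $|b|$ has exact order $t$.

Let $t\ge4s$, and let $U^T=kv^T+JV$ define a multiplier of $C'x'$. Suppose that some $z\in\bar\Lambda_N\setminus\Lambda_N$ satisfies
$$|z|\le\frac t{2\rho},\qquad |Vz|\le\frac t{4s}.$$
We may assume $v^Tz\ge0$. Take $w$ from Lemma 3.8(b), and choose $\eta\in\mathbb Z^s$ with $|Vz-\eta|\le1$. Then $|\eta|\le t/(2s)$. With $e^i$ the $i$-th unit vector,
$$w'=\bigl(w-(\eta_1+\dots+\eta_s)e^i,\ \eta\bigr)$$
satisfies $w'\ge-x'$ and $A'w'=z$. Moreover,
$$(C'-U^TA')w'=(c^Tw-v^Tz)k-J(Vz-\eta)\in-\operatorname{int}K,$$
which contradicts (2). So no such $z$ exists. For large $t$, Lemma 2.3 applied to $4sV/t$ bounds $|V|$ below by a positive multiple of $t\cdot t^{\theta-1}$. □

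### 3.4. Converse duality

It remains to ask whether (D$_b$) has efficient points that are not primal values. The next theorem is the integer analogue of the partition in [12], Theorem 3.7. The hypothesis $A\ne0$ used there becomes $m\ge2$.

**Theorem 3.9.** *Under the standing assumptions, let $A$ be of bounded type and $m\ge2$. For every $b$, the space $\mathbb R^p$ is the disjoint union of*
$$C(\mathcal X_b)+K\setminus\{0\},\qquad G_b(\mathcal U)-K\setminus\{0\},\qquad C(\mathcal X_b)\cap G_b(\mathcal U).$$

**Proof.** The sets are disjoint by Proposition 3.2. It suffices to show
$$y\notin C(\mathcal X_b)+K\setminus\{0\}\quad\Longrightarrow\quad y\in G_b(\mathcal U)-K.\tag{11}$$
Indeed, if such a $y$ belongs to $C(\mathcal X_b)$, then (11) and weak duality put it in the third set. Otherwise $y$ lies outside the closed set $C(\mathcal X_b)+K$. Applying (11) to a nearby point of $y+K\setminus\{0\}$ puts $y$ in the second set.

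Fix $\gamma\in K^\#$ and $k\in K$ with $\gamma^Tk=1$. We use the following observation, which is Lemma 3.8 of [12]. If $z\ne0$ and $\gamma^Ty'=v^Tz$, then the system $U\gamma=v$, $U^Tz=y'$ is solved by
$$U^T=kv^T+\frac{(y'-(v^Tz)k)z^T}{z^Tz}.\tag{12}$$

Choose $h$ such that $A^Th$ has positive entries. The polyhedron $\{v:A^Tv\le C^T\gamma\}$ is nonempty and contains no line, so it has a vertex $v$. The vector $c=C^T\gamma-A^Tv$ is nonnegative and vanishes on a basis $N$. For $y$ as in (11), put $\alpha=\gamma^Ty-v^Tb$.

(i) Let $\alpha\le0$. Choose $\bar x\in\mathbb Z^N_+$ with $A\bar x\ne b$. By (12) there is $U$ with $U\gamma=v$ and $L_b(\bar x,U)=y-\alpha k$. The function $\gamma^TL_b(x,U)=v^Tb+c^Tx$ is minimal at $\bar x$. Hence $y-\alpha k\in G_b(U)$, which gives (11).

(ii) Let $\alpha>0$. Only finitely many $x\in\mathbb Z^n_+$ satisfy $h^TAx\le h^Tb$. Since $m\ge2$, finitely many lines cannot cover $A\mathbb Z^N_+$. We can therefore choose $x^0\in\mathbb Z^N_+$ such that $z=Ax^0-b$ satisfies $h^Tz>0$ and no vector $Ax-b$, $x\in\mathbb Z^n_+$, is a negative multiple of $z$.

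Consider the quotient
$$\frac{\alpha-c^Tx}{h^T(Ax-b)}$$
on those $x\in\mathbb Z^n_+$ for which $Ax-b$ is a positive multiple of $z$. It is positive at $x^0$, and it exceeds any given positive number only finitely often. So it attains a maximum $\mu>0$ at some $\bar x$. Put
$$\varphi(x)=c^Tx+\mu h^T(Ax-b)-\alpha.$$
Every $U$ with $U\gamma=v-\mu h$ satisfies $\gamma^T(L_b(x,U)-y)=\varphi(x)$. Since $\varphi(\bar x)=0$, formula (12) provides such a $U$ with $L_b(\bar x,U)=y$.

The set $F=\{x\in\mathbb Z^n_+:\varphi(x)<0,\ Ax\ne b\}$ is finite. By the choice of $z$ and $\mu$, we have $Ax-b\notin\mathbb Rz$ for all $x\in F$. Hence there is $u$ with $u^Tz=0$ and $u^T(b-Ax)\ne0$ for all $x\in F$. Since $p\ge2$, there is $f\ne0$ with $\gamma^Tf=0$.

Replace $U^T$ by $U^T+\lambda fu^T$. This changes neither $U\gamma$ nor $L_b(\bar x,U)$. Neither $f$ nor $-f$ belongs to the closed cone $-K$, so for large $\lambda$ we have $L_b(x,U)\notin y-K$ for all $x\in F$. Every other $x\in\mathbb Z^n_+$ is feasible or satisfies $\varphi(x)\ge0$. In both cases $L_b(x,U)\notin y-K\setminus\{0\}$. Thus $y\in G_b(U)$. □

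The results are collected in the following statement.

**Theorem 3.10. Duality in integer linear vector optimization.** *Fix $A$, $p$ and $K$ as in the standing assumptions.*

(i) *The following conditions are equivalent:*

- *for every $C$, some finite set contains a multiplier of every extreme efficient point of every* (P$_b$);
- *for every $C$, some bounded set does so;*
- *$d<p$;*
- *$p>m$, or the minors of order $m-p+1$ of each basis matrix of $A$ have greatest common divisor one.*

(ii) *The equality $\operatorname{Eff}[C(\mathcal X_b);K]=C(\mathcal X_b)\cap G_b(\mathcal U)$ holds for all $C$ and $b$ for which an extreme efficient point exists if and only if $d_+<p$.*

(iii) *If $A$ is of bounded type and $m\ge2$, then for all $C$ and $b$*
$$\operatorname{Eff}[C(\mathcal X_b);K]=\operatorname{Eff}[G_b(\mathcal U);-K]=C(\mathcal X_b)\cap G_b(\mathcal U).$$

**Proof.** The first three conditions in (i) are equivalent by Theorem 3.3. The fourth restates $d<p$, because $d$ is attained at a basis and the greatest common divisor of the minors of order $j$ is the product of the first $j$ invariant factors. Part (ii) follows from Proposition 3.2 and Theorems 3.3(iii) and 3.4(i).

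By weak duality, an efficient point of either problem lies in neither of the first two sets of Theorem 3.9. It therefore lies in the third. Together with Proposition 3.2, this proves (iii). □

**Remark 3.11.** A basis $N$ satisfies $|\det A_N|\ge2^{d_N}$. The conditions in (i) therefore hold whenever all $m\times m$ minors of $A$ are smaller than $2^p$ in absolute value. They hold for every $p\ge2$ if all basis determinants are squarefree.

## 4. Examples

Throughout this section $K=\mathbb R^p_+$.

### 4.1. An unsupported point

Let
$$A=(1,1,1),\qquad b=1,\qquad C=\begin{pmatrix}0&3&2\\3&0&2\end{pmatrix}.$$
All three columns of $C$ are efficient, and $(2,2)^T$ minimizes no nonzero nonnegative weighted sum. For $U=(4,-4)$, the columns of $C-U^TA$ are $(-4,7)^T$, $(-1,4)^T$ and $(-2,6)^T$. These vectors and zero are pairwise incomparable, and a sum of two or more columns has second entry at least $8$. So $U$ is a multiplier of all three points. This does not conflict with [5], where the multipliers are nonnegative.

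### 4.2. Matchings and odd cycles

Let $M$ be the vertex-edge incidence matrix of a simple graph, and let $A=(M,I)$. Then (P$_b$) is the multicriteria $b$-matching problem, and $A$ is of bounded type.

A basis splits into components. Each is either a tree with one slack column or a connected graph whose only cycle is odd. The first kind contributes the trivial group to $\mathbb Z^m/\Lambda_N$, and the second contributes $\mathbb Z/2\mathbb Z$; compare [11]. Any family of disjoint odd cycles can be completed to a basis by slack columns. Hence $d$ is the largest number of vertex-disjoint odd cycles.

Finitely many multipliers therefore suffice at the extreme efficient points, for each $C$, exactly when the graph has no $p$ vertex-disjoint odd cycles. For $p=1$ this condition describes the bipartite graphs. For two objectives on the complete graph with $3\nu$ vertices, the worst-case order of the multipliers at these points is $|b|^{\nu-1}$.

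### 4.3. A gap closed by a third objective

Let $m=2$, $A=(I,2I,-2I)$ and $b=(1,1)^T$, and let every objective be $x_1+x_2$. Here $d_+=2$, and the only efficient point is $(2,\dots,2)^T$.

Let $p=2$, $U=(u^1,u^2)$ and $\varepsilon>0$. Dirichlet's approximation theorem gives $z\in\mathbb Z^2$ with coprime entries and $|(u^1-u^2)^Tz|\le\varepsilon$. Choose its sign so that $(u^1)^Tz\le0$. The vector $b-z$ has an even entry, so some $x\in\mathbb Z^6_+$ satisfies $Ax=b-z$ and $x_1+x_2\le1$. Then $L_b(x,U)\le(1,1+\varepsilon)^T$. Consequently no dual value has both entries greater than one.

For $p=3$, the map $U^Tz=3(z_1,z_2,-z_1-z_2)^T$ defines a multiplier, because $L_b(x,U)$ has an entry of at least $3$ whenever $x$ is infeasible.

### 4.4. The remaining hypotheses

Theorem 3.4(i) needs an extreme efficient point. Let
$$A=(1,2,0,0),\qquad b=1,\qquad C=\begin{pmatrix}2&0&1&-1\\2&0&-1&1\end{pmatrix}.$$
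Then $d_+=0$. All points $(2+j,2-j)^T$ with $j\in\mathbb Z$ are efficient, and none is extreme. For every $U$, the Lagrangean takes all values $\pm U^T+j(1,-1)^T$. One of these has nonpositive sum of entries and first entry in $[0,1)$. It dominates $(2,2)^T$, which therefore has no multiplier.

Theorem 3.9 needs $m\ge2$. Let $A=(2,3)$, $b=1$ and $C=0$. Then $\mathcal X_b=\emptyset$ and $G_b(0)=\{0\}$. The residual $b-Ax$ takes both values $1$ and $-1$. Hence any value of the Lagrangean in $K\setminus\{0\}$ is dominated by $U^T$ or $-U^T$. So zero is efficient for (D$_b$), although (P$_b$) is infeasible.
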